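# Breakdown Points of Robust Computation-Aware Gaussian Processes with Learned Kernels and Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust computation-aware Gaussian processes (IterRCGPs) approximate a robust posterior on $n$ observations using $i$ linear projections, called actions. The existing guarantee bounds their posterior influence function for one outlier, with the kernel and the actions fixed in advance. In practice, both are learned from the contaminated data through an evidence lower bound. We extend the guarantee to this trained model and to many outliers, and we prove matching converses. For redescending weights, the breakdown number is, apart from ties, $\max\{n-i+1,\lceil n/(1+L)\rceil\}$, where $L\in[0,\infty]$ is a tail index of the weight. The usual inverse multiquadric weight therefore withstands $n-1$ outliers. For other weights allowed by the earlier theory, a single outlier breaks exact inference, while inference with $i$ actions withstands $n-i$. For Huber-type weights the threshold is an explicit spectral ratio, whose order we determine for Matérn kernels.

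## 1 Introduction

Gaussian process (GP) regression (Rasmussen and Williams, 2006) is expensive on large datasets and sensitive to outliers. Computation-aware GPs (Wenger *et al.*, 2022, 2024) reduce the cost by conditioning on a few projections of the data. Robust conjugate GPs (RCGPs; Altamirano *et al.*, 2024) reduce the sensitivity by down-weighting extreme responses.

Anonymous (2024) combined the two into IterRCGP. Proposition 1 of that paper states that the posterior influence function (PIF) of one outlier is bounded whenever the weight $w$ and the product $yw^2$ are bounded. Sinaga *et al.* (2025) state the same guarantee, and they train the kernel and the actions by maximizing an evidence lower bound (ELBO). The guarantee does not account for this training step, through which outliers can change the prior itself.

The closest related results also hold the kernel fixed. Laplante *et al.* (2025) and Rooijakkers *et al.* (2026) bound the PIF of one outlier in spatio-temporal and multi-output models. Both observe that hyperparameter tuning can overfit outliers, and they propose weighted objectives as a practical remedy. Ezzerg *et al.* (2025) bound the effect of many outliers on the exact RCGP mean. To our knowledge, no earlier result decides when an RCGP with a learned kernel is robust.

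**Contributions.**

- We prove that IterRCGP with a learned kernel and learned actions has bounded PIF under many outliers. Amplitudes and lengthscales may be unbounded, and the optimizer need not find a global maximum.
- We prove matching converses for global ELBO maximization. They give the exact breakdown number apart from ties, and show that less computation can mean more robustness.
- For a fixed kernel, we characterize the data-dependent action policies that are robust. Conjugate gradients is one of them.

## 2 Preliminaries

We observe responses $\mathbf y\in\mathbb R^n$ at inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$. The prior $\mathcal{GP}(m,k)$ gives the latent values the law $\mathbf f\sim\mathcal N(\mathbf m,\mathbf K)$, and $\sigma^2>0$ is the noise variance. We write $\mathbf g=\mathbf f-\mathbf m$. For disjoint index sets $O$ and $T$, $\mathbf K_T$ is a principal submatrix and $\mathbf K_{O|T}=\mathbf K_O-\mathbf K_{OT}\mathbf K_T^{-1}\mathbf K_{TO}$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order.

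**Robust conjugate Gaussian process.** Let $w(\mathbf x,y)>0$ be continuously differentiable in $y$. Define the following functions of the $j$-th response:

$$\eta_j=\frac{\sigma^4}{2w(\mathbf x_j,y)^2},\qquad z_j=y-m(\mathbf x_j)-\sigma^2\partial_y\log w(\mathbf x_j,y)^2,\qquad \psi_j=\frac{z_j}{\eta_j},\qquad \rho_j=\frac{z_j^2}{\eta_j}.$$

RCGP replaces the negative log-likelihood by a weighted score-matching loss. Up to a term free of $\mathbf g$, the negative of this loss is

$$\ell(\mathbf g)=\sum_{j=1}^n\Big(\psi_jg_j-\frac{g_j^2}{2\eta_j}\Big).\tag{1}$$

The posterior is thus that of a GP with centered responses $\mathbf z$ and noise covariance $\mathbf N=\mathrm{diag}(\eta_j)$. In the notation of Altamirano *et al.* (2024), $\mathbf z=\mathbf y-\mathbf m_{\mathbf w}$ and $\mathbf N=\sigma^2\mathbf J_{\mathbf w}$.

**Weight functions.** We assume throughout:

**(W)** At each $\mathbf x_j$, the functions $w$, $yw^2$ and $\partial_yw^2$ are bounded in $y$.

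Since $\psi_j=2\sigma^{-4}w^2(y-m)-2\sigma^{-2}\partial_yw^2$, there are constants with $|\psi_j|\le B$ and $\eta_j\ge\eta_->0$. Also, $\eta_j\to\infty$ as $|y|\to\infty$. The first two conditions in (W) are those of Anonymous (2024). The third cannot be dropped: if it alone fails, then $\boldsymbol\psi$ is unbounded, and so is the exact posterior mean $(\mathbf K^{-1}+\mathbf N^{-1})^{-1}\boldsymbol\psi$.

Two tail indices govern our results:

$$b=\max_j\limsup_{|y|\to\infty}|\psi_j(y)|,\qquad L=\max_j\limsup_{|y|\to\infty}\frac{\rho_j(y)}{\log\eta_j(y)}.\tag{2}$$

We call $w$ *redescending* if $b=0$, and *Huber-type* if $b>0$. In the second case $L=\infty$. We call $w$ *symmetric* if it is an even function of the residual $\zeta=y-m(\mathbf x)$ alone. The following symmetric weights satisfy (W).

| $w^2$ | $b$ | $L$ |
|---|---|---|
| $\beta^2(1+\zeta^2/c^2)^{-1}$, the inverse multiquadric (IMQ) | $0$ | $0$ |
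| $\beta^2\log(e+\zeta^2)/(1+\zeta^2)$ | $0$ | $2\beta^2/\sigma^4$ |
| $\beta^2(1+\zeta^2/c^2)^{-\alpha}$, $\ 1/2<\alpha<1$ | $0$ | $\infty$ |
| $\beta^2(1+\zeta^2/c^2)^{-1/2}$ | $2\beta^2c/\sigma^4$ | $\infty$ |

## 3 Trained computation-aware RCGPs

Fix a budget $1\le i\le n$. Let the action space $\mathcal S\subseteq\mathbb R^n$ have dimension at most $i$, with basis matrix $\mathbf S$. Put $\tilde{\mathbf K}=\mathbf K+\mathbf N$ and $\tilde{\mathbf C}=\mathbf S(\mathbf S^\top\tilde{\mathbf K}\mathbf S)^{-1}\mathbf S^\top$. The IterRCGP posterior of $\mathbf g$ is $q=\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, where

$$\mathbf v=\tilde{\mathbf C}\mathbf z,\qquad\boldsymbol\mu=\mathbf K\mathbf v,\qquad\boldsymbol\Sigma=\mathbf K-\mathbf K\tilde{\mathbf C}\mathbf K.\tag{3}$$

Up to a term free of $(\mathbf K,\mathcal S)$, the ELBO of Sinaga *et al.* (2025) is

$$\mathcal E(\mathbf K,\mathcal S;\mathbf y)=\mathbb E_q[\ell(\mathbf g)]-\mathrm{KL}\big(q\,\|\,\mathcal N(\mathbf 0,\mathbf K)\big).\tag{4}$$

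For $\mathcal S=\mathbb R^n$, $q$ is the exact RCGP posterior and $\mathcal E$ is its log generalized marginal likelihood.

**Kernel families.** The Gram matrix is chosen from a set $\mathcal K$, possibly unbounded, that satisfies:

**(K)** There are $\varepsilon,\Gamma>0$ such that each $\mathbf K\in\mathcal K$ has $\mathbf K\succeq\varepsilon\mathbf I$ and $\det\mathbf K_T\le\Gamma\det\mathbf K_{T'}$ whenever $|T|=|T'|$.

The first condition is a jitter that stops the prior from degenerating. The second stops the family from singling out particular observations. Proposition 5 verifies it for the standard kernels.

**Training rules.** A *rule* is any map $\mathbf y\mapsto(\mathbf K,\mathcal S)$ with $\mathbf K\in\mathcal K$ and $\dim\mathcal S\le i$. Let $q_{\mathbf y}$ and $\mathcal E(\mathbf y)$ be the posterior and ELBO that it produces.

- The rule is *admissible* if $\inf_{\mathbf y}\mathcal E(\mathbf y)>-\infty$.
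- The rule is *near-optimal* if $\mathcal E(\mathbf y)\ge\sup_{\mathbf K\in\mathcal K,\,\dim\mathcal S=i}\mathcal E(\mathbf K,\mathcal S;\mathbf y)-C$ for a constant $C$ free of $\mathbf y$.

The supremum is at most $\frac12\sum_j\rho_j$, so near-optimal rules exist. By Proposition 4, they are admissible, as is any optimizer that does not lower the ELBO of a fixed initialization.

## 4 Theoretical results

This section establishes:

- thresholds for robustness and breakdown (Proposition 1, Corollaries 2 and 3);
- the hypotheses on rules and kernels for the usual choices (Propositions 4 and 5);
- the order of the breakdown number for Huber-type weights (Proposition 6).

Fix clean responses $\mathbf y$, and let $\mathrm{PIF}(\mathbf y^c)=\mathrm{KL}(q_{\mathbf y}\|q_{\mathbf y^c})$. The model is retrained on $\mathbf y^c$. A rule is *robust to $r$ outliers* if the PIF is bounded over all $\mathbf y^c$ that differ from $\mathbf y$ in at most $r$ entries. Following Donoho and Huber (1983), the *breakdown number* $r^*$ is the least $r<n$ for which this fails, and $r^*=n$ if there is none.

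For an index set $T$, with $\mathbf N_T$ evaluated at the clean responses, define the spectral tail

$$R(\mathbf K,T)=\sum_{l=i}^{|T|}\lambda_l\big(\mathbf N_T^{-1/2}\mathbf K_T\mathbf N_T^{-1/2}\big),$$

which is zero if $i>|T|$. For $1\le r\le n-i$, let

$$\gamma_r=\max_{|O|=r}\ \sup_{\mathbf K\in\mathcal K}\ \max_{\mathbf s\in\{\pm1\}^O}\frac{\mathbf s^\top\mathbf K_{O|T}\,\mathbf s}{R(\mathbf K,T)},\qquad T=\{1,\dots,n\}\setminus O.\tag{5}$$

Lemma 8 shows that $\gamma_r<\infty$.

**Proposition 1.** *(Robustness and breakdown)* Assume (W) and (K), and let $1\le r\le n$. Every admissible rule is robust to $r$ outliers in each of the following cases:

- **(a)** $\mathcal K$ is bounded;
- **(b)** $r<n$ and $rL<n-r$;
- **(c)** $r\le n-i$ and $b^2\gamma_r<1$.

In these cases the learned Gram matrix and the reverse divergence $\mathrm{KL}(q_{\mathbf y^c}\|q_{\mathbf y})$ are also bounded.

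Conversely, suppose that $w$ is symmetric and that $\tau\mathcal K\subseteq\mathcal K$ for all $\tau\ge1$. No near-optimal rule is robust to $r$ outliers in either of the following cases:

- **(d)** $n-i<r<n$ and $rL>n-r$;
- **(e)** $r\le n-i$ and $b^2\gamma_r>1$.

The robustness claim of Anonymous (2024) and Sinaga *et al.* (2025) is case (a) with $r=1$ and a constant rule. We do not rely on the argument of the former, which inverts the rank-$i$ matrix $\tilde{\mathbf C}$ and needs $w^{-2}$ to be bounded. In the setting of the converse, Proposition 1 decides every $r<n$ except the ties $rL=n-r$ and $b^2\gamma_r=1$.

**Corollary 2.** *(Exact breakdown number)* In the setting of the converse, let $w$ be redescending and suppose $n/(1+L)\notin\{1,\dots,n-1\}$. Every near-optimal rule has

$$r^*=\max\Big\{n-i+1,\ \Big\lceil\frac{n}{1+L}\Big\rceil\Big\}.\tag{6}$$

For the third weight in the table, $r^*=n-i+1$. One outlier breaks the exact RCGP with a learned amplitude, although this weight satisfies the earlier robustness conditions. Each action removed allows one more outlier.

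The two terms in (6) reflect two costs of inflating the prior amplitude $\tau$. If the actions can resolve all clean points with one direction to spare, the cost is $\frac{n-r}2\log\tau$, while the outliers gain about $\frac{rL}2\log\tau$. A similar balance of logarithms governs Student-$t$ scatter estimators (Dümbgen and Tyler, 2005). With fewer actions, the cost is linear in $\tau$. This cost is the analogue of the trace term of Titsias (2009), which Burt *et al.* (2020) relate to spectral tails.

For the IMQ weight, the proof needs fewer assumptions.

**Corollary 3.** *(IMQ weights)* Let $w$ be the IMQ weight. In place of (K), assume only that $\mathbf K\succeq\varepsilon\mathbf I$ and $K_{jj}\le\Gamma K_{ll}$ for all $j,l$ and $\mathbf K\in\mathcal K$. Allow the rule also to choose $(\sigma,\beta,c)$ from the data, within a compact subset of $(0,\infty)^3$. Then every admissible rule is robust to $n-1$ outliers.

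This covers all stationary kernels with jitter, on any design, including those applied to a learned feature map.

**Proposition 4.** *(Admissible rules)* Assume (W) and (K), and fix $\mathbf K_0\in\mathcal K$. The rule $\mathbf y\mapsto(\mathbf K_0,\mathcal S(\mathbf y))$ is admissible if any of the following holds:

1. $\mathcal S(\mathbf y)$ takes finitely many values, as with fixed actions or any selection of a data subset.
2. $\mathcal S(\mathbf y)=\mathrm{span}\{\mathbf z,\tilde{\mathbf K}\mathbf z,\dots,\tilde{\mathbf K}^{i-1}\mathbf z\}$, the conjugate gradient policy.
3. Every $\rho_j$ is bounded, and $\mathcal S(\mathbf y)$ is arbitrary.

Any rule whose ELBO is at least that of one of these, minus a constant, is then admissible. If $\mathcal K$ is bounded, a rule is robust to $n$ outliers if and only if it is admissible. If some $\rho_j$ is unbounded and $n\ge2$, there is a rule with kernel $\mathbf K_0$ and one action that is not robust to one outlier.

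Thus (W) alone does not give robustness for every data-dependent policy, even with a fixed kernel.

**Proposition 5.** *(Kernel families)* For Lebesgue-almost every design and every $\varepsilon>0$, (K) holds for the set of all matrices $\mathbf K^\pi+\varepsilon'\mathbf I$. Here $\varepsilon'\ge\varepsilon$, $\pi$ is any finite measure on $[0,\infty)^d$, and $\mathbf K^\pi$ is the Gram matrix of

$$k^\pi(\mathbf x,\mathbf x')=\int\exp\Big(-\tfrac12\sum_{l=1}^d\theta_l^2(x_l-x_l')^2\Big)\,\pi(d\boldsymbol\theta).$$

On every design, (K) holds for $\{\tau\mathbf K:\tau\ge1,\ \mathbf K\in\mathcal K_0\}$ if $\mathcal K_0$ is a compact set of positive definite matrices.

The first class contains the squared exponential, Matérn and rational quadratic kernels, with arbitrary amplitude, shape parameter and coordinate-wise lengthscales. It also contains their sums and products. Condition (K) passes to subfamilies.

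**Proposition 6.** *(Huber-type weights and Matérn kernels)* Let the inputs be the $n=p^d$ cell midpoints of a regular grid on $[0,1]^d$. Let $\mathcal K=\{\tau\mathbf K_0:\tau\ge1\}$, where $\mathbf K_0$ comes from a fixed Matérn kernel of smoothness $\nu>0$. Let $w$ be symmetric and Huber-type, and suppose at least $3n/4$ clean residuals lie in $[-M,M]$. For all large $n$ and all $1\le i\le2^{-2d-3}n$, every near-optimal rule has

$$r^*\asymp n^{\frac{d+2\nu}{2d+2\nu}}\;i^{-\frac{\nu}{d+\nu}}.$$

The implied constants depend only on the kernel, $d$, $w$, $\sigma$ and $M$.

## 5 Conclusion

IterRCGP remains robust after its kernel and actions are trained, up to a number of outliers determined by the tail of the weight and the computational budget. The IMQ weight is safe at every budget. Heavier-tailed weights can lose their robustness as the computation approaches exact inference.

As in earlier work, robustness here means bounded influence and does not imply accuracy. In particular, $r^*$ can exceed $n/2$ because the weights are anchored at the prior mean. We leave open the two ties, converses for structured actions, cross-validation objectives, and noise variances learned over an unbounded range.

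## References

Altamirano, M., Briol, F.-X., and Knoblauch, J. (2024). Robust and conjugate Gaussian process regression. In *International Conference on Machine Learning*.

Anonymous (2024). Computation-aware robust Gaussian processes. Submitted to the *NeurIPS Workshop on Bayesian Decision-making and Uncertainty*.

Barthelmé, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications*.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*.

Burt, D. R., Rasmussen, C. E., and van der Wilk, M. (2020). Convergence of sparse variational inference in Gaussian processes regression. *Journal of Machine Learning Research*.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*.

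Dümbgen, L. and Tyler, D. E. (2005). On the breakdown properties of some multivariate M-functionals. *Scandinavian Journal of Statistics*.

Ezzerg, A., Bogunovic, I., and Knoblauch, J. (2025). Robust Bayesian optimisation with unbounded corruptions. arXiv:2511.15315.

Laplante, W., Altamirano, M., Duncan, A., Knoblauch, J., and Briol, F.-X. (2025). Robust and conjugate spatio-temporal Gaussian processes. arXiv:2502.02450.

Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Rooijakkers, J., Rønneberg, L., Briol, F.-X., Knoblauch, J., and Altamirano, M. (2026). Outlier-robust multi-output Gaussian processes. arXiv:2510.26401.

Sinaga, M., Martinelli, J., and Kaski, S. (2025). Robust and computation-aware Gaussian processes. In *Advances in Neural Information Processing Systems*.

Steihaug, T. (1983). The conjugate gradient method and trust regions in large scale optimization. *SIAM Journal on Numerical Analysis*.

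Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications*.

Titsias, M. (2009). Variational learning of inducing variables in sparse Gaussian processes. In *Artificial Intelligence and Statistics*.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Wenger, J., Pleiss, G., Pförtner, M., Hennig, P., and Cunningham, J. P. (2022). Posterior and computational uncertainty in Gaussian processes. In *Advances in Neural Information Processing Systems*.

Wenger, J., Wu, K., Hennig, P., Gardner, J. R., Pleiss, G., and Cunningham, J. P. (2024). Computation-aware Gaussian processes: Model selection and linear-time inference. In *Advances in Neural Information Processing Systems*.

Wu, Z. and Schaback, R. (1993). Local error estimates for radial basis function interpolation of scattered data. *IMA Journal of Numerical Analysis*.

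## A Proof of Proposition 1

Here $C$ denotes a finite constant that may change from line to line. It never depends on the contaminated values or on the pair $(\mathbf K,\mathcal S)$ chosen for them.

**Basic inequalities.** The matrix $\tilde{\mathbf K}^{1/2}\tilde{\mathbf C}\tilde{\mathbf K}^{1/2}$ is the orthogonal projector onto $\tilde{\mathbf K}^{1/2}\mathcal S$. Hence $\boldsymbol\Sigma$ decreases when $\mathcal S$ grows, and

$$(\mathbf K^{-1}+\mathbf N^{-1})^{-1}\preceq\boldsymbol\Sigma\preceq\mathbf K.\tag{S1}$$

Put $\Phi(\boldsymbol\mu)=\boldsymbol\psi^\top\boldsymbol\mu-\frac12\boldsymbol\mu^\top(\mathbf N^{-1}+\mathbf K^{-1})\boldsymbol\mu$. The formula for the Gaussian KL divergence gives

$$\mathcal E=\Phi(\boldsymbol\mu)-\tfrac12\mathrm{Tr}(\mathbf N^{-1}\boldsymbol\Sigma)-\tfrac12\Big[\mathrm{Tr}(\mathbf K^{-1}\boldsymbol\Sigma)-n+\log\frac{\det\mathbf K}{\det\boldsymbol\Sigma}\Big].$$

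The bracket is nonnegative. By (S1) it is at most $\log\det(\mathbf I+\mathbf N^{-1/2}\mathbf K\mathbf N^{-1/2})$. Hadamard's inequality then yields

$$\Phi(\boldsymbol\mu)\ \ge\ \mathcal E\ \ge\ \Phi(\boldsymbol\mu)-\tfrac12\mathrm{Tr}(\mathbf N^{-1}\boldsymbol\Sigma)-\tfrac12\sum_j\log(1+K_{jj}/\eta_j).\tag{S2}$$

**Lemma 7.** *Let $\mathbf y^c$ range over any set. If $\mathbf K$ and $\boldsymbol\mu$ stay bounded, so do both KL divergences between $q_{\mathbf y}$ and $q_{\mathbf y^c}$. If $\boldsymbol\mu$ is unbounded, so is the PIF.*

*Proof.* By (S1), $(\varepsilon^{-1}+\eta_-^{-1})^{-1}\mathbf I\preceq\boldsymbol\Sigma\preceq\mathbf K$. In the first case $q_{\mathbf y^c}$ therefore stays in a compact set of nondegenerate Gaussians, on which both divergences are continuous.

For the second case, let $s_0^2$ and $s^2$ be the clean and contaminated variances of one coordinate, and let $\Delta$ be the shift of its mean. Marginalizing, and then minimizing over $s^2$, gives

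$$\mathrm{PIF}\ge\tfrac12\Big[\frac{s_0^2+\Delta^2}{s^2}-1+\log\frac{s^2}{s_0^2}\Big]\ge\tfrac12\log(1+\Delta^2/s_0^2).\qquad\square$$

**Case (a).** Admissibility and (S2) give

$$-C\le B\sqrt n\,\|\boldsymbol\mu\|-\frac{\|\boldsymbol\mu\|^2}{2\sup_{\mathcal K}\|\mathbf K\|}.$$

So $\boldsymbol\mu$ is bounded, and Lemma 7 applies.

**Reduction for cases (b) and (c).** There are finitely many sets of $r$ indices, so we may fix the contaminated set $O$. Let $T$ be its complement and $t=n-r\ge1$. Let $\eta_+$ be the largest value of $\eta_j$ at the clean responses. For $q=q_{\mathbf y^c}$, define

$$\mathbf u=\mathbf K^{-1/2}\boldsymbol\mu,\qquad Q=\mathbb E_q\sum_{j\in T}g_j^2/\eta_j,\qquad F=\tfrac12Q+\mathrm{KL}\big(q\|\mathcal N(\mathbf 0,\mathbf K)\big).$$

Then

$$Q+\|\mathbf u\|^2\le2F,\qquad\|\boldsymbol\mu_T\|^2\le2\eta_+F.\tag{S3}$$

Apply the Gibbs inequality $\mathbb E_q\phi+\mathrm{KL}(q\|p)\ge-\log\mathbb E_pe^{-\phi}$, with $p$ the prior and $\phi=\frac12\sum_Tg_j^2/\eta_j$. It gives

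$$F\ge\tfrac12\log\det\big(\mathbf I+\mathbf N_T^{-1/2}\mathbf K_T\mathbf N_T^{-1/2}\big).\tag{S4}$$

It suffices to bound $F$. Indeed, (S4) then bounds $\mathbf K_T$, and (K) applied to singletons bounds the whole diagonal of $\mathbf K$. Next, (S3) bounds $\boldsymbol\mu=\mathbf K^{1/2}\mathbf u$, and Lemma 7 applies.

Define the largest possible gain from one observation by

$$G(a)=\max_j\sup_y\Big[|\psi_j(y)|\,a-\frac{a^2}{2\eta_j(y)}\Big],\qquad a\ge0.$$

Split (4) over $T$ and $O$. Using (S3) on $T$ and $\mathbb E_qg_o^2\ge\mu_o^2$ on $O$, we obtain

$$\mathcal E\le-F+C\sqrt F+\sum_{o\in O}G(|\mu_o|).\tag{S5}$$

The next three lemmas control the last sum.

**Lemma 8.** *The entries of $\mathbf K_{OT}\mathbf K_T^{-1}$ are at most $\sqrt\Gamma$ in absolute value. The diagonal entries of $\mathbf K_{O|T}$ are at most $\Gamma t\,\lambda_{\min}(\mathbf K_T)$. Consequently $\gamma_r<\infty$ for $r\le n-i$, and every $\mathbf s\in[-1,1]^O$ satisfies*

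$$\mathbf s^\top\boldsymbol\mu_O\le C\sqrt F+(\mathbf s^\top\mathbf K_{O|T}\mathbf s)^{1/2}\|\mathbf u\|.\tag{S6}$$

*Proof.* Take $o\in O$, $j\in T$ and $T'=T\setminus\{j\}$. Under the prior, (K) gives

$$\mathrm{var}(g_o|\mathbf g_{T'})=\frac{\det\mathbf K_{T'\cup\{o\}}}{\det\mathbf K_{T'}}\le\Gamma\frac{\det\mathbf K_T}{\det\mathbf K_{T'}}=\Gamma\,\mathrm{var}(g_j|\mathbf g_{T'}).$$

Let $\alpha$ be the $(o,j)$ entry of $\mathbf K_{OT}\mathbf K_T^{-1}$. The left side equals $\alpha^2\mathrm{var}(g_j|\mathbf g_{T'})+\mathrm{var}(g_o|\mathbf g_T)$. Thus $\alpha^2\le\Gamma$ and $\mathrm{var}(g_o|\mathbf g_T)\le\Gamma/(\mathbf K_T^{-1})_{jj}$. Some $j$ has $(\mathbf K_T^{-1})_{jj}\ge1/(t\lambda_{\min}(\mathbf K_T))$, which proves the second claim.

If $i\le t$, then $R(\mathbf K,T)\ge\lambda_{\min}(\mathbf K_T)/\eta_+$. Hence $\gamma_r\le r^2\Gamma t\eta_+$.

Finally, put $\boldsymbol\delta=\boldsymbol\mu_O-\mathbf K_{OT}\mathbf K_T^{-1}\boldsymbol\mu_T$. Block inversion gives

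$$\|\mathbf u\|^2=\boldsymbol\mu_T^\top\mathbf K_T^{-1}\boldsymbol\mu_T+\boldsymbol\delta^\top\mathbf K_{O|T}^{-1}\boldsymbol\delta.$$

Cauchy–Schwarz bounds $\mathbf s^\top\boldsymbol\delta$ by the last term of (S6). The first claim and (S3) bound the remainder by $C\sqrt F$. $\square$

**Lemma 9.** *For $b'>b$, $G(a)\le b'a+C$. For $L'>L$, $G(a)\le\frac{L'}2\log(1+a^2)+C$.*

*Proof.* Drop the index $j$ and put $x=a/\sqrt\eta$. The expression defining $G$ equals $x\sqrt\rho-x^2/2$, which is at most $\rho/2$. The function $\rho$ is bounded on compact sets, and $|\psi|\le b'$ outside a compact set. This proves the first bound.

For the second, we have $\rho\le L'\log(1+\eta)+C$ for all $y$. Put $\theta=\min(1,x^2)$. Treating $x\ge1$ and $x<1$ separately gives $x\sqrt\rho-x^2/2\le(1+\theta\rho)/2$. By concavity,

$$\theta\log(1+\eta)\le\log(1+\theta\eta)\le\log(1+a^2).\qquad\square$$

The computational budget enters through the following inequality.

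**Lemma 10.** $\ R(\mathbf K,T)^{1/2}\,\|\mathbf u\|\le F+\frac12$.

*Proof.* Assume $\mathbf u\neq\mathbf 0$. Let $\mathbf P$ be the orthogonal projector onto $\mathbf K^{1/2}\mathcal S$. It has rank at most $i$, and $\mathbf P\mathbf u=\mathbf u$ because $\mathbf v\in\mathcal S$. Since $\tilde{\mathbf C}\preceq\mathbf S(\mathbf S^\top\mathbf K\mathbf S)^{-1}\mathbf S^\top$, we have

$$\mathbf K^{-1/2}\boldsymbol\Sigma\mathbf K^{-1/2}\succeq\mathbf I-\mathbf P.$$

Let $\mathbf H=\mathbf K^{1/2}\,\mathrm{diag}(1_{j\in T}/\eta_j)\,\mathbf K^{1/2}$. Its nonzero eigenvalues are those of $\mathbf N_T^{-1/2}\mathbf K_T\mathbf N_T^{-1/2}$. The matrix $\mathbf P'=\mathbf I-\mathbf P+\mathbf u\mathbf u^\top/\|\mathbf u\|^2$ is an orthogonal projector of rank at least $n-i+1$. By Ky Fan's principle, $\mathrm{Tr}(\mathbf H\mathbf P')\ge\sum_{l\ge i}\lambda_l(\mathbf H)=R$. Therefore

$$Q\ge\mathbf u^\top\mathbf H\mathbf u+\mathrm{Tr}\big(\mathbf H(\mathbf I-\mathbf P)\big)\ge\min(1,\|\mathbf u\|^2)\,R.$$

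It follows that $R\|\mathbf u\|^2\le Q(1+\|\mathbf u\|^2)$. By the arithmetic–geometric mean inequality and (S3), the right side is at most $(F+\frac12)^2$. $\square$

**Case (b).** Choose $L'>L$ with $rL'<t$. By (S4), $\lambda_{\min}(\mathbf K_T)\le\eta_+e^{2F/t}$. Lemma 8, applied to signed coordinate vectors, gives $\mu_o^2\le CFe^{2F/t}$. Hence $\log(1+\mu_o^2)\le2F/t+C\sqrt F$. Admissibility, (S5) and Lemma 9 now give

$$-C\le\mathcal E\le-(1-rL'/t)F+C(1+\sqrt F).$$

So $F$ is bounded.

**Case (c).** Choose $b'>b$ with $b'\sqrt{\gamma_r}<1$. Apply (S6) with $\mathbf s$ a sign vector of $\boldsymbol\mu_O$. By (5) and Lemma 10,

$$\|\boldsymbol\mu_O\|_1\le C\sqrt F+\sqrt{\gamma_r}\,(F+\tfrac12).$$

Admissibility, (S5) and Lemma 9 give

$$-C\le\mathcal E\le-(1-b'\sqrt{\gamma_r})F+C(1+\sqrt F).$$

Again $F$ is bounded.

**The converse.** By (S2), $\mathcal E\le B\|\boldsymbol\mu\|_1$. By near-optimality and Lemma 7, it suffices to find contaminations along which $\sup_{\mathbf K,\mathcal S}\mathcal E\to\infty$.

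**Lemma 11.** *For every $\mathbf K$ and every contamination on $O$, there is an $\mathcal S$ of dimension $i$ such that, for all $\mathbf a\in\mathbb R^O$,*

$$\mathcal E\ge\boldsymbol\psi_O^\top\mathbf a-\tfrac12\mathbf a^\top(\mathbf N_O^{-1}+\mathbf K_{O|T}^{-1})\mathbf a-\tfrac12\Big[R(\mathbf K,T)+n+\sum_{j\in T}\log\Big(1+\frac{K_{jj}}{\eta_j}\Big)\Big]-\sum_{o\in O}\frac{K_{oo}}{\eta_o}.\tag{S7}$$

*Proof.* Let $(\lambda_l,\mathbf e_l)$ be orthonormal eigenpairs of $\mathbf N_T^{-1/2}\mathbf K_T\mathbf N_T^{-1/2}$. Let $\mathcal S'$ be spanned by $\mathbf N_T^{-1/2}\mathbf e_l$ for $l\le\min(i-1,t)$, extended by zero on $O$. Choose an $i$-dimensional $\mathcal S$ containing $\mathcal S'$ and $\tilde{\mathbf K}^{-1}\mathbf z$.

Then $\mathbf v=\tilde{\mathbf K}^{-1}\mathbf z$, so $\boldsymbol\mu=(\mathbf K^{-1}+\mathbf N^{-1})^{-1}\boldsymbol\psi$ maximizes $\Phi$. Evaluating $\Phi$ at the vector equal to $\mathbf a$ on $O$ and zero on $T$ gives the first two terms of (S7).

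The actions spanning $\mathcal S'$ have $\tilde{\mathbf K}$-Gram matrix $\mathrm{diag}(1+\lambda_l)$. Since $\mathcal S\supseteq\mathcal S'$, equation (3) gives

$$\sum_{j\in T}\frac{\Sigma_{jj}}{\eta_j}\le\sum_{l\le t}\lambda_l-\sum_{l\le\min(i-1,t)}\frac{\lambda_l^2}{1+\lambda_l}\le n+R(\mathbf K,T).$$

Insert this in (S2). On $O$, use $\Sigma_{oo}\le K_{oo}$ and $\log(1+x)\le x$. $\square$

**Case (d).** Here $i>t$, so $R=0$. Fix $O$ of size $r$ and $\mathbf K_0\in\mathcal K$, and put $h=\mathbf 1^\top((\mathbf K_0)_{O|T})^{-1}\mathbf 1$. Choose $0<L'<L$ and $A>0$ with $(r-h/A)L'>t$.

Give all outliers the same residual. By symmetry of $w$, they share the values $z,\eta,\rho$. Let the residual diverge along a sequence on which $\rho\ge L'\log\eta$. Take $\mathbf K=A\eta\mathbf K_0$, which eventually lies in $\mathcal K$, and $\mathbf a=z\mathbf 1$. Then (S7) gives

$$\mathcal E\ge\tfrac12(r-h/A)\rho-\tfrac t2\log\eta-C\longrightarrow\infty.$$

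**Case (e).** Choose $O$, $\mathbf K_0$ and $\mathbf s$ such that $h=\mathbf s^\top(\mathbf K_0)_{O|T}\mathbf s$ satisfies $b^2h>R(\mathbf K_0,T)$. Fix $\tau\ge1$, and take $\mathbf K=\tau\mathbf K_0$ and $\mathbf a=b\mathbf K_{O|T}\mathbf s$.

The function $\psi$ is odd in the residual. We can therefore send the outliers to infinity so that $\boldsymbol\psi_O\to b\mathbf s$ and every $\eta_o\to\infty$. The right side of (S7) tends to

$$\frac\tau2\big(b^2h-R(\mathbf K_0,T)\big)-\frac n2-\frac12\sum_{j\in T}\log\big(1+\tau(\mathbf K_0)_{jj}/\eta_j\big).$$

This is unbounded in $\tau$, which completes the proof of Proposition 1. $\square$

**Proof of Corollary 2.** Let $r_0$ be the right side of (6). If $r<r_0$, then either $r\le n-i$ and (c) applies with $b=0$, or $r<n/(1+L)$ and (b) applies. If $r_0<n$, then $r_0>n-i$ and $r_0>n/(1+L)$, since ties are excluded. So (d) applies at $r_0$. $\square$

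**Proof of Corollary 3.** For the IMQ weight,

$$\eta=\frac{\sigma^4}{2\beta^2}\Big(1+\frac{\zeta^2}{c^2}\Big),\qquad z=\zeta+\frac{2\sigma^2\zeta}{c^2+\zeta^2}.$$

Thus $\eta_-$, $\eta_+$, $B$ and a bound on $\rho$ can be chosen uniformly over the compact parameter set. Since $G\le\frac12\sup\rho$, (S5) gives $\mathcal E\le-F+C(1+\sqrt F)$, so $F$ is bounded. The reduction after (S4) uses only $\mathbf K\succeq\varepsilon\mathbf I$ and the comparability of diagonal entries. $\square$

## B Proof of Proposition 4

By (S1), (S2) and (W), a rule is admissible whenever $\mathbf K$ and $\boldsymbol\mu$ stay bounded. Together with Lemma 7 and case (a), this proves the stated equivalence for bounded $\mathcal K$. For the three listed policies $\mathbf K=\mathbf K_0$, so it remains to bound $\mathbf v$.

**Finitely many action spaces.** It suffices to treat one space. We use the classical bound for weighted least squares (Stewart, 1989; Ben-Tal and Teboulle, 1990). Put

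$$\mathbf A=\begin{pmatrix}\mathbf S\\\mathbf K^{1/2}\mathbf S\end{pmatrix},\qquad\boldsymbol\Omega=\mathrm{diag}(\mathbf N,\mathbf I),\qquad\mathbf h=\begin{pmatrix}\boldsymbol\psi\\\mathbf 0\end{pmatrix}.$$

Then $\mathbf v=\mathbf S\mathbf a$ with $\mathbf a=(\mathbf A^\top\boldsymbol\Omega\mathbf A)^{-1}\mathbf A^\top\boldsymbol\Omega\mathbf h$. Cramer's rule and the Cauchy–Binet formula give

$$\mathbf a=\frac{\sum_J\det(\mathbf A_J)^2\det(\boldsymbol\Omega_J)\,\mathbf A_J^{-1}\mathbf h_J}{\sum_J\det(\mathbf A_J)^2\det(\boldsymbol\Omega_J)},$$

where $J$ runs over the row sets for which $\mathbf A_J$ is square and invertible. This is a convex combination, and $\mathbf A$ does not depend on $\mathbf y$. Hence $\|\mathbf v\|\le C\|\boldsymbol\psi\|\le C$.

**Conjugate gradients.** The vector $\mathbf v$ is the $i$-th conjugate gradient iterate for $\tilde{\mathbf K}\mathbf v=\mathbf z$, started at zero. For a positive definite system, these iterates have nondecreasing Euclidean norm (Steihaug, 1983, Theorem 2.1). So $\|\mathbf v\|\le\|\tilde{\mathbf K}^{-1}\mathbf z\|$, which is bounded by the previous paragraph with $\mathcal S=\mathbb R^n$.

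**Arbitrary policies.** For every $\mathcal S$,

$$\varepsilon\|\mathbf v\|^2\le\mathbf v^\top\tilde{\mathbf K}\mathbf v=\mathbf z^\top\tilde{\mathbf C}\mathbf z\le\mathbf z^\top\mathbf N^{-1}\mathbf z=\sum_j\rho_j.$$

This proves item 3.

Now suppose $\rho_o$ is unbounded, and contaminate only $y_o$. For the single action $\mathbf s=\mathbf N^{-1/2}\mathbf 1$,

$$\mathbf v=\frac{\mathbf s^\top\mathbf z}{\mathbf s^\top\mathbf K\mathbf s+n}\,\mathbf s,\qquad|\mathbf s^\top\mathbf z|\ge\sqrt{\rho_o}-C.$$

The norm $\|\mathbf s\|$ is bounded above. It is bounded away from zero because there is a clean coordinate. Thus $\boldsymbol\mu=\mathbf K_0\mathbf v$ is unbounded, and Lemma 7 applies. $\square$

## C Proof of Proposition 5

The second statement holds because ratios of principal minors of equal order are scale invariant and are continuous on $\mathcal K_0$.

For the first, we use the Vandermonde rescaling from the theory of flat limits (Barthelmé and Usevich, 2021). Here $\asymp$ denotes comparability in the positive semidefinite order, with constants depending only on the design.

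**One coordinate.** Let $x_1,\dots,x_n$ be distinct reals. Define

$$\mathbf G_\theta=\big[e^{-\theta^2(x_j-x_l)^2/2}\big]_{j,l},\qquad\mathbf V_\theta=\big[\min(1,\theta)^px_j^p\big]_{1\le j\le n,\;0\le p<n}.$$

We claim that $\mathbf G_\theta\asymp\mathbf V_\theta\mathbf V_\theta^\top$ uniformly in $\theta\ge0$. The matrix $\mathbf W_\theta=\mathbf V_\theta^{-1}\mathbf G_\theta\mathbf V_\theta^{-\top}$ is continuous and positive definite on $(0,\infty)$. As $\theta\to\infty$ it tends to $\mathbf V_1^{-1}\mathbf V_1^{-\top}\succ0$.

For $\theta\to0$, fix $\mathbf h\ne\mathbf 0$ and put $\mathbf a=\mathbf V_\theta^{-\top}\mathbf h$. Then $\theta^p\sum_ja_jx_j^p=h_p$ for $p<n$, and $\|\mathbf a\|=O(\theta^{1-n})$. Let $\xi\sim\mathcal N(0,1)$ and $\iota=\sqrt{-1}$. Taylor's theorem gives

$$\mathbf h^\top\mathbf W_\theta\mathbf h=\mathbb E\Big|\sum_ja_je^{\iota\theta\xi x_j}\Big|^2=\mathbb E\Big|\sum_{p<n}h_p\frac{(\iota\xi)^p}{p!}+O(\theta|\xi|^n)\Big|^2.$$

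The limit is the second moment of a nonzero polynomial in $\xi$, so it is positive. Thus $\mathbf W_\theta$ has positive definite limits at both ends, and $\mathbf W_\theta\asymp\mathbf I$. The claim follows, with $\theta=0$ obtained by continuity.

**Products and mixtures.** For almost every design, the inputs are distinct in each coordinate. For $\boldsymbol\alpha\in\{0,\dots,n-1\}^d$, let $\mathbf p_{\boldsymbol\alpha}=(\mathbf x_j^{\boldsymbol\alpha})_{j\le n}$ be the vector of monomial values. Entrywise products preserve the order on positive semidefinite matrices. So the Gram matrix for a single $\boldsymbol\theta$ is comparable to

$$\sum_{\boldsymbol\alpha}\prod_l\min(1,\theta_l)^{2\alpha_l}\,\mathbf p_{\boldsymbol\alpha}\mathbf p_{\boldsymbol\alpha}^\top.$$

Letting all $\theta_l\to\infty$ shows that $\mathbf I\asymp\sum_{\boldsymbol\alpha}\mathbf p_{\boldsymbol\alpha}\mathbf p_{\boldsymbol\alpha}^\top$. Integrating over $\pi$ and adding the jitter gives $\mathbf K\asymp\sum_{\boldsymbol\alpha}\omega_{\boldsymbol\alpha}\mathbf p_{\boldsymbol\alpha}\mathbf p_{\boldsymbol\alpha}^\top$ for some $\omega_{\boldsymbol\alpha}>0$.

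By the Cauchy–Binet formula,

$$\det\mathbf K_T\asymp\sum_{|I|=|T|}\Big(\det[\mathbf x_j^{\boldsymbol\alpha}]_{j\in T,\,\boldsymbol\alpha\in I}\Big)^2\prod_{\boldsymbol\alpha\in I}\omega_{\boldsymbol\alpha}.$$

Each determinant on the right is a nonzero polynomial in the design, because the terms of its Leibniz expansion are distinct monomials. There are finitely many of them, so for almost every design none vanishes. Then $\det\mathbf K_T\asymp\sum_{|I|=|T|}\prod_{\boldsymbol\alpha\in I}\omega_{\boldsymbol\alpha}$, which depends on $T$ only through $|T|$. $\square$

## D Proof of Proposition 6

Constants in this appendix do not depend on $n$, $i$, $r$ or $O$. Put $\kappa=2\nu/d$ and let $1\le r\le n/4$, so that $r\le n-i$. The ratio in (5) is scale invariant, so we take $\mathbf K=\mathbf K_0$. The spectral density of the kernel is comparable to $(1+\|\boldsymbol\omega\|^2)^{-\nu-d/2}$. Its reproducing kernel Hilbert space $\mathcal H_k$ is therefore the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. We use two standard estimates.

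**Conditional variances** (Wu and Schaback, 1993). If a finite set $Z\subset[0,1]^d$ has fill distance $h$ in the cube, then

$$\mathrm{var}(f(\mathbf x)\mid f(Z))\le Ch^{2\nu},\qquad\mathbf x\in[0,1]^d.\tag{S8}$$

Only small $h$ needs proof. Fix an integer $\bar\nu>\nu$. By local polynomial reproduction (Wendland, 2005, Theorem 3.14), there are coefficients on $Z$ that reproduce the value at $\mathbf x$ of every polynomial of degree below $\bar\nu$. They have bounded $\ell_1$ norm and are supported within distance $Ch$ of $\mathbf x$. Taylor expansion in the spectral representation bounds the mean squared error of this linear predictor by

$$C\int\min(1,h\|\boldsymbol\omega\|)^{2\bar\nu}\|\boldsymbol\omega\|^{-2\nu-d}\,d\boldsymbol\omega\le Ch^{2\nu}.$$

**Bump functions.** Fix a smooth $\varphi\ge0$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. For $h\le1$ and centers $\mathbf c_l$ giving disjoint supports,

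$$\Big\|\sum_la_l\,\varphi\big((\cdot-\mathbf c_l)/h\big)\Big\|_{\mathcal H_k}^2\le Ch^{-2\nu}\sum_la_l^2.\tag{S9}$$

Indeed, for integer $s$, disjointness bounds the squared $H^s$ norm by $Ch^{d-2s}\sum_la_l^2$. Hölder's inequality in the Fourier domain extends this to $s=\nu+d/2$.

**The numerator of (5).** Removing $r$ grid points leaves fill distance at most $C(r/n)^{1/d}$. By (S8), $\mathbf s^\top\mathbf K_{O|T}\mathbf s\le Cr^2(r/n)^\kappa$ for all $O$ and $\mathbf s$.

For the lower bound, let $\phi$ be a bump of scale $h=\lfloor r^{1/d}\rfloor/p$, centered at a corner grid point. Its support contains at most $r$ grid points, and it equals $1$ on at least $4^{-d}r$ of them. Choose $O$ to contain the grid points in its support. Then $\phi$ vanishes on $T$, so its vector of values $\boldsymbol\phi$ satisfies

$$\boldsymbol\phi_O^\top\mathbf K_{O|T}^{-1}\boldsymbol\phi_O=\boldsymbol\phi^\top\mathbf K^{-1}\boldsymbol\phi\le\|\phi\|^2_{\mathcal H_k}.$$

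Cauchy–Schwarz and (S9) give

$$\mathbf 1^\top\mathbf K_{O|T}\mathbf 1\ge\frac{(\mathbf 1^\top\boldsymbol\phi_O)^2}{\|\phi\|_{\mathcal H_k}^2}\ge C^{-1}r^2(r/n)^\kappa.$$

**The denominator of (5).** We show that $R(\mathbf K,T)\asymp ni^{-\kappa}$ for every $T$ of size $n-r$.

The upper bound is immediate for $i=1$. For $i\ge2$, choose $Z$ with at most $i-1$ points and fill distance at most $Ci^{-1/d}$. Conditioning on $f(Z)$ subtracts from $\mathbf K_T$ a matrix of rank at most $i-1$. Weyl's inequality and (S8) give $R\le C\eta_-^{-1}ni^{-\kappa}$.

For the lower bound, call a point of $T$ *good* if its residual lies in $[-M,M]$. There are at least $n/2$ good points, and $\eta_j\le C$ on them. Let $p_0$ be the least positive integer with $p_0^d\ge2^{2d+3}i$. Then $p_0\le p$ and $p_0^d\asymp i$. Partition the cube into $p_0^d$ equal cells, each containing at most $2^dn/p_0^d$ grid points.

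Call a cell *heavy* if it contains at least $n/(4p_0^d)$ good points. Heavy cells contain at least $n/4$ good points in total, so there are at least $2^{-d-2}p_0^d$ of them. One of the $2^d$ parity classes of cells therefore contains $2i$ heavy cells. Bumps of scale $1/p_0$ at their centers have disjoint supports and equal $1$ on their cells. By (S9), every $\phi$ in their $2i$-dimensional span satisfies

$$\sum_{j\in T}\phi(\mathbf x_j)^2/\eta_j\ge C^{-1}\,\frac ni\,i^{-\kappa}\,\|\phi\|_{\mathcal H_k}^2.$$

The quadratic form on the left, viewed on $\mathcal H_k$, has the same nonzero eigenvalues as $\mathbf N_T^{-1/2}\mathbf K_T\mathbf N_T^{-1/2}$. The min–max principle gives $\lambda_{2i}\ge C^{-1}ni^{-1-\kappa}$. Hence $R\ge i\lambda_{2i}\ge C^{-1}ni^{-\kappa}$.

**The threshold.** For $1\le r\le n/4$ we have shown that

$$\gamma_r\asymp(r/\bar r)^{2+\kappa},\qquad\bar r=\big(n^{1+\kappa}i^{-\kappa}\big)^{1/(2+\kappa)}.$$

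Uniformly in $i$, $\bar r\to\infty$ and $\bar r=o(n)$. For large $n$, cases (c) and (e) of Proposition 1 therefore give $r^*\asymp\bar r$. Substituting $\kappa=2\nu/d$ yields the stated order. $\square$
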